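\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Singular integrals on general spaces:\\ endpoint estimates for every symmetric Markov generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove Calder\'on's commutator theorem and the Coifman--McIntosh--Meyer theorem for the generator $L$ of an arbitrary symmetric sub-Markovian semigroup, with constants that do not depend on the space. Jumps and killing are allowed, and no chain rule, doubling property or heat kernel bound is assumed. First, the commutator of $L^{1/2}$ with a function of bounded energy density is bounded on $L^p$ for $1<p<\infty$. This settles the endpoint left open by Tran, Gupta and Ghosh in their study of determinantal sampling. Second, the Cauchy integral on the graph of such a function is bounded on $L^p$ and is of weak type $(1,1)$, as are the odd singular integrals built from it.

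In particular, these estimates hold uniformly over all weighted networks with nonnegative potentials. For the Laplacian on $\R^d$, they give a weak-type bound independent of $d$ for the vertical Riesz kernel on a Lipschitz graph. The proofs rest on a Carleson embedding theorem valid for every Dirichlet form, an obstacle problem that regularizes Lipschitz functions, and the filling scheme of ergodic theory.
\end{abstract}

\tableofcontents

\section{Introduction}

Nonlocal operators are localized by commuting them with cutoff functions. The model result is Calder\'on's theorem \cite{Cal65}: if $f$ is Lipschitz on $\R^d$, then $[\sqrt{-\Delta},f]$ is bounded on $L^p$ for $1<p<\infty$. Here and below, a function is identified with the corresponding multiplication operator. For $d=1$, this commutator is the term linear in $f$ of the Cauchy integral on the graph of $f$. The full integral was shown to be bounded by Calder\'on \cite{Cal77} for small Lipschitz constants, and by Coifman, McIntosh and Meyer \cite{CMM} in general.

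Both statements make sense far from $\R^d$. A Dirichlet form provides an operator $L$ in place of $-\Delta$ and an energy density $\Gamma(f)$ in place of $|\nabla f|^2$. Tran, Gupta and Ghosh \cite{TGG} were led to this generality by determinantal point processes (DPPs), whose fluctuations are controlled by commutators. For forms that may have both jumps and killing, they proved
\begin{equation}\label{eq:TGG}
\|[L^\alpha,f]\|_{L^2\to L^2}\le \frac{C}{1-2\alpha}\big(\|f\|_\infty^2+\|\Gamma(f)\|_\infty\big)^{1/2},\qquad 0<\alpha<\tfrac12 .
\end{equation}
They observed that the natural exponent $\alpha=1/2$ is not covered, and obtained their main variance bound by another route. The difference is substantial. For $\alpha<1/2$ the contributions of different scales form a geometric series, whereas at $\alpha=1/2$ one faces a singular integral. We ask whether such singular integrals are bounded for geometric reasons, or already because of symmetry and the Markov property.

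\subsection{Singular integrals: background and generalities}

\paragraph{Results that use geometry.}
Coifman, David and Meyer \cite{CDM} extended the theorem of \cite{CMM} to general odd kernels. The methods that solved the Kato square root problem \cite{AHLMT,AKM} give commutator estimates for uniformly elliptic operators on $\R^d$ \cite{CDH}, and have been developed on spaces with local doubling and Poincar\'e inequalities \cite{BM}. Versions of Calder\'on's theorem are also known for the Dirichlet Laplacian on smooth domains, with smoother $f$ \cite{CI}, and in the Dunkl setting \cite{HLLSW}. In these results the constants depend on the underlying geometry.

\paragraph{Obstructions.}
Operator theory alone cannot give the endpoint: boundedness of $[D,A]$ does not imply that of $[|D|,A]$ \cite{McI}. Chen and Hong \cite{CH} recently showed that Calder\'on's theorem fails on quantum Euclidean spaces. Jumps are a second difficulty, because dimension-free estimates for diffusions need not survive them. For instance, the dimension-free $L^p$ bound for the vector Riesz transform fails on the discrete cube when $p<2$ \cite{LP}.

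\paragraph{The weak-type endpoint.}
Weak type $(1,1)$ is classically derived from the Calder\'on--Zygmund decomposition, with constants that grow with the dimension. For the Riesz transforms on flat $\R^d$, Ouyang, Spector and Stockdale \cite{OSS} removed this dependence by replacing the decomposition with an obstacle problem.

\subsection{Our contributions: commutators, Cauchy integrals, and networks}

\paragraph{The endpoint commutator.}
Theorem \ref{thm:comm} gives
\[
\|[L^{1/2},f]\|_{L^p\to L^p}\le C_p\|\Gamma(f)\|_\infty^{1/2},\qquad 1<p<\infty,
\]
for every symmetric Dirichlet form. The norm $\|f\|_\infty$ does not appear, and the factor $(1-2\alpha)^{-1}$ in \eqref{eq:TGG} can be removed.

\paragraph{Cauchy integrals and weak type $(1,1)$.}
Theorem \ref{thm:cauchy} treats singular integrals that depend nonlinearly on $f$, with no restriction on the size of the Lipschitz constant. It gives $L^p$ bounds, an $L^2$ bound for maximal truncations, and weak type $(1,1)$, all uniformly over Dirichlet spaces. To our knowledge, these are the first such estimates for arbitrary networks, and the uniform weak-type bound is new even over the spaces $\R^d$.

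\paragraph{A substitute for cubes.}
Both results come from Theorem \ref{thm:carleson}, a Carleson embedding in which one tests on functions of finite energy instead of on cubes. We use no result of classical Calder\'on--Zygmund theory.

\subsection{Structure of the paper}
Section \ref{sec:main} states the results, and Section \ref{sec:ideas} explains the proofs and their antecedents. Appendix \ref{app:back} sets up notation. Complete proofs are in Appendices \ref{app:carl}, \ref{app:comm} and \ref{app:cauchy}.

\section{Main results}\label{sec:main}

Let $\X$ be a standard Borel space with a $\sigma$-finite measure $\mu$. Let $L$ be a nonnegative self-adjoint operator on $L^2(\mu)$ such that $e^{-sL}$ is sub-Markovian, with transition kernels $p_s(x,\mathrm dy)$. This is our only assumption. Functions are real unless stated otherwise, and $\|\cdot\|$ is the $L^2$ norm. We write
\[
\E(u,v)=\langle L^{1/2}u,L^{1/2}v\rangle,\quad \E(u)=\E(u,u),\quad \F=\mathcal D(L^{1/2}),\quad \F_b=\F\cap L^\infty,
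\]
and we set $R_t=(1+t^2L)^{-1}$ and $P_t=e^{-tL^{1/2}}$. The transition kernel of $R_t$ is denoted by $r_t(x,\mathrm dy)$.

\begin{definition}
For $f\in\F_b$, let $\Lip(f)$ be the least $M\in[0,\infty]$ such that
\[
\limsup_{s\downarrow0}\frac1{2s}\iint w(x)^2|f(x)-f(y)|^2\,p_s(x,\mathrm dy)\mu(\mathrm dx)\le M^2\|w\|^2\qquad\text{for all }w\in\F_b .
\]
\end{definition}

For a regular form, the left side is the integral of $w^2$ against the energy measure of $f$ for the non-killing part of $\E$; see \cite[Sections 3.2 and 4.5]{FOT}. Thus $\Lip(f)^2=\|\Gamma(f)\|_\infty$ in the setting of \cite{TGG}.

\subsection{A Carleson embedding for Dirichlet forms}\label{sec:carl}

Fix $t_0>0$. For $j\in\mathbb Z$, put $t_j=2^{-j}t_0$ and $\|w\|_j^2=\|w\|^2+t_j^2\E(w)$.

\begin{theorem}\label{thm:carleson}
Let $\nu_j$, $j\in\mathbb Z$, be positive linear functionals on $\F_b$ such that
\begin{equation}\label{eq:test}
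\sum_{j\ge k}\nu_j(w^2)\le A\|w\|_k^2\qquad\text{for all }k\in\mathbb Z,\ w\in\F_b .
\end{equation}
Then every finitely supported sequence $(u_j)$ in $\F_b$ satisfies
\[
\sum_j\nu_j(u_j^2)\le 2A\Big(\big\|\max_j|u_j|\big\|^2+4\sum_jt_j^2\E(u_j)\Big).
\]
\end{theorem}

The hypothesis concerns a single function $w$, so it can often be checked by telescoping. The conclusion allows a different function at every scale.

\subsection{The commutator at the endpoint}\label{sec:comm}

\subsubsection{Boundedness on $L^p$}

\begin{theorem}\label{thm:comm}
Let $1<p<\infty$ and $f\in\F_b$ with $\Lip(f)<\infty$. The operator $[L^{1/2},f]$, defined on $\F_b\cap L^1$, satisfies
\[
\|[L^{1/2},f]\|_{L^p\to L^p}\le C_p\Lip(f),
\]
where $C_p$ depends only on $p$. More generally, for $0<\alpha\le1/2$,
\[
\|[L^{\alpha},f]\|_{L^p\to L^p}\le C_p\|f\|_\infty^{1-2\alpha}\Lip(f)^{2\alpha}.
\]
\end{theorem}

\begin{remark}\label{rem:OU}
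The commutator has no universal weak $(1,1)$ bound. Let $L=-\partial^2+x\partial$ on $\R$ with Gaussian measure. Off the diagonal, the commutator has kernel $c\,(f(x)-f(y))\int_0^\infty p_s(x,y)s^{-3/2}\dd s$. By Mehler's formula, $p_s(x,y)$ is bounded below for $|x|\le1$, $y\ge2$ and $s\ge\log y$. Let $f$ be the identity truncated at $\pm2n$, and let $u$ be the $L^1$-normalized indicator of $[n,n+1]$. Then $|[L^{1/2},f]u|\ge c'n/\sqrt{\log n}$ on $[-1,1]$.
\end{remark}

\subsubsection{Application to spectral DPPs}

Let $V\ge0$ be measurable. Suppose that the form sum $L^{1/2}+V$ is densely defined and has compact resolvent, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_k$. Let $\mathcal S_n$ be the DPP with kernel $\sum_{k\le n}\phi_k(x)\phi_k(y)$.

\begin{corollary}\label{cor:dpp}
With an absolute constant $C$, every $f\in\F_b$ satisfies
\[
\Var\Big[\sum_{x\in\mathcal S_n}f(x)\Big]\le\big(\|f\|_\infty^2+C\Lip(f)^2\big)\sup_{\lambda\le\lambda_n}\#\{k:\lambda-1<\lambda_k\le\lambda\}.
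\]
\end{corollary}

For $V=0$ this is essentially \cite[Theorem 2.1]{TGG}, and it does not improve the sampling rates found there. The operator bound extends that theorem to relativistic Schr\"odinger operators with arbitrary potentials.

\subsection{Cauchy integrals and odd singular integrals}\label{sec:cauchy}

\subsubsection{Strong and weak type estimates}

Let $\mathbf f\in\F_b^k$ satisfy $\Lip(\xi\cdot\mathbf f)\le|\xi|$ for all $\xi\in\R^k$. Let $\Phi(y)=\int\sin(\xi\cdot y)\,\mathfrak m(\mathrm d\xi)$, where $\mathfrak m$ is a finite signed measure on $\R^k$. Every odd Schwartz function has this form, with all moments of $|\mathfrak m|$ finite. For a compact interval $I\subset(0,\infty)$, define
\[
T_Iu(x)=\int_I\int_\X\Phi\Big(\frac{\mathbf f(x)-\mathbf f(y)}t\Big)u(y)\,r_t(x,\mathrm dy)\,\frac{\mathrm dt}t .
\]

\begin{theorem}\label{thm:cauchy}
There is an absolute constant $C$ such that, with $A=C\int(1+|\xi|)^C\dd|\mathfrak m|$:
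\begin{enumerate}
\item[(i)] $\mu\{|T_Iu|>\lambda\}\le A\|u\|_1/\lambda$ for all $I$, all $u\in L^1$ and all $\lambda>0$;
\item[(ii)] $\|T_I\|_{L^p\to L^p}\le A\max\{p,p/(p-1)\}$ for all $I$ and $1<p<\infty$;
\item[(iii)] $\|\sup_I|T_Iu|\|\le A\|u\|$ for all $u\in L^2$.
\end{enumerate}
\end{theorem}

\subsubsection{Application to Lipschitz graphs and networks}

Given $f$ with $\Lip(f)\le M$, take $k=1$, $\mathbf f=f/M$ and $\Phi(y)=\sin(My)$. Then $A=C(1+M)^C$. Since
\[
\int_0^\infty\frac{\sin(a/t)}{1+t^2\lambda}\,\frac{\mathrm dt}t=\frac\pi2\operatorname{sgn}(a)\,e^{-|a|\sqrt\lambda},
\]
the operators $\frac2\pi T_I$ are regularizations of the singular integral with kernel
\[
\operatorname{sgn}(f(x)-f(y))\,P_{|f(x)-f(y)|}(x,y).
\]
We call it the \emph{Cauchy integral} on the graph of $f$. For $L=-\Delta$ on $\R^d$, the kernel is
\[
c_d\,\frac{f(x)-f(y)}{\big(|x-y|^2+|f(x)-f(y)|^2\big)^{(d+1)/2}},
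\]
where $c_d$ normalizes the Poisson kernel. This is the vertical Riesz kernel on the graph. For $d=1$ it is a multiple of the imaginary part of the Cauchy kernel. Theorem \ref{thm:cauchy}(i) bounds the regularizations from $L^1$ to $L^{1,\infty}$ independently of $d$. General Lipschitz $f$ are covered by approximating pointwise with compactly supported functions of the same Lipschitz constant.

On a finite network, let $Lu(x)=\mu(x)^{-1}\sum_yw_{xy}(u(x)-u(y))+V(x)u(x)$, with symmetric weights $w_{xy}\ge0$ and $V\ge0$. Then
\[
\Lip(f)^2=\max_x\frac1{2\mu(x)}\sum_yw_{xy}|f(x)-f(y)|^2 .
\]
The constants in Theorems \ref{thm:comm} and \ref{thm:cauchy} are independent of the size, the degrees, the weights and the potential. We have not tried to optimize them.

\section{Main ideas and key proof ingredients}\label{sec:ideas}

\paragraph{Regularizing $f$.}
On $\R^d$, smoothing a Lipschitz function at scale $t$ changes it by $O(t)$. This fails in general, since the process may have an arbitrarily large drift. We impose the property as a constraint. We replace $f$ by $f-t\gamma$, where $\gamma$ minimizes an energy subject to $|\gamma|\le1$, and jumps of $f$ larger than $t$ are set aside. Without the constraint and the truncation, $\gamma$ would be the resolvent corrector of Kipnis and Varadhan \cite{KV}. Comparing the variational inequalities at consecutive scales gives \eqref{eq:test} for all the error terms. Theorem \ref{thm:carleson} then yields a bilinear estimate (Lemma \ref{lm:bilinear}), which supplies the cancellation in both main theorems.

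\paragraph{The commutator.}
We write the commutator as an integral of $\nabla f\cdot(U\nabla V-V\nabla U)$, where $U$ and $V$ are Poisson extensions. To reach $p\ne2$, we make a nonlinear change of the pair $(U,V)$ that turns an $L^p\times L^q$ estimate into an $L^2\times L^2$ estimate. The new variables are controlled by the Bellman function of Nazarov and Treil \cite{NT}, used along the semigroup in the manner of \cite{CD}.

\paragraph{The Cauchy integral.}
The kernel at scale $t$ is the imaginary part of $e^{if/t}R_te^{-if/t}$. On slowly varying functions, this operator is close to multiplication by $e^{i\gamma}z$, where $z$ solves a second variational problem. The errors again satisfy \eqref{eq:test}. Maximal truncations are handled by the splitting used in \cite{DR}.

For the weak-type bound we use the filling scheme of Chacon and Ornstein \cite{CO} and Rost \cite{Rost}, a relative of the obstacle decomposition in \cite{OSS}. The mass of $u$ moves along a Markov chain until it can be deposited with density at most $\lambda$. While it moves, it stays in a set of measure at most $\|u\|_1/\lambda$. After it stops, its past enters only through the elapsed time and the increment of $f$. An $L^2$ maximal inequality over these two parameters completes the proof.

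\appendix

\section{Background}\label{app:back}

\subsection{Dirichlet forms as networks}

We treat the local, jump and killing parts together, through a concrete version of the first-order calculus of \cite{CS}. Adjoin a cemetery point $\partial$, at which elements of $\F$ take the value $0$. Pairs of points of $\X\cup\{\partial\}$ are called \emph{edges}. Let $m_s$ be the symmetric measure on edges that equals $(2s)^{-1}p_s(x,\mathrm dy)\mu(\mathrm dx)$ on $\X^2$, and equals $(2s)^{-1}(1-e^{-sL}1)\mu$ on each of $\X\times\{\partial\}$ and $\{\partial\}\times\X$. For a function $u$ and an edge $(x,y)$, write
\[
u_-=u(x),\qquad u_+=u(y),\qquad \delta u=u_+-u_-,\qquad \bar u=\tfrac12(u_-+u_+).
\]
A bar always denotes this average; complex conjugation is denoted by a star.

We have $\int\delta u\,\delta v\dd m_s=s^{-1}\langle u-e^{-sL}u,v\rangle$. Hence $u\in L^2$ belongs to $\F$ if and only if $\sup_s\int|\delta u|^2\dd m_s<\infty$. In particular, a locally Lipschitz function of finitely many elements of $\F_b$ belongs to $\F_b$, provided it vanishes at the origin.

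Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and put $\Lambda(\Psi)=\lim_{\mathcal U}\int\Psi\dd m_{1/n}$. We apply $\Lambda$ only to measurable edge functions dominated by finite sums of terms $|\delta g|^2$ with $g\in\F_b$. On these, $\Lambda$ is a positive linear functional, so it satisfies the Cauchy--Schwarz inequality. It is invariant under reversal of edges, and
\[
\E(u,v)=\Lambda(\delta u\,\delta v),\qquad \delta(uv)=\bar u\,\delta v+\bar v\,\delta u .
\]
We never exchange $\Lambda$ with an infinite sum or a pointwise limit. Define the \emph{current}
\begin{equation}\label{eq:J}
J(u,v)=u_-v_+-u_+v_-=\bar u\,\delta v-\bar v\,\delta u=\delta(uv)-2\bar v\,\delta u .
\end{equation}
It vanishes on edges through $\partial$, and for $g,u,v\in\F_b$,
\begin{equation}\label{eq:commform}
\E(gu,v)-\E(u,gv)=\Lambda(\delta g\,J(u,v)).
\end{equation}

\subsection{Sequences}

We use the maximal inequality \cite{Stein}
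\begin{equation}\label{eq:max}
\big\|\sup_tR_t|u|\big\|_p+\big\|\sup_tP_t|u|\big\|_p\le C_p\|u\|_p,\qquad 1<p<\infty .
\end{equation}
For a finitely supported sequence $(u_j)$ in $\F_b$, set
\[
\|(u_j)\|_*^2=\big\|\max_j|u_j|\big\|^2+\sum_jt_j^2\E(u_j)+\sum_j\|u_{j+1}-u_j\|^2 .
\]
Sequences indexed by a finite interval $\mathbb I\subset\mathbb Z$ are extended by zero. The two resulting boundary terms add at most $2\|\max_j|u_j|\|^2$. Write $R_j=R_{t_j}$. By \eqref{eq:max} and the spectral theorem,
\begin{equation}\label{eq:Rstar}
\|(R_ju)_{j\in\mathbb I}\|_*\le C\|u\|,\qquad u\in L^2\cap L^\infty .
\end{equation}

\section{Proofs from Subsection \ref{sec:carl}, and two correctors}\label{app:carl}

\subsection{Proof of Theorem \ref{thm:carleson}}

\begin{proof}
Put $H_j=w_j=0$ for $j$ below the support of $(u_j)$, and define recursively
\[
w_j=\max\{|u_j|-H_{j-1},0\},\qquad H_j=(H_{j-1}^2+w_j^2)^{1/2}.
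\]
Then $u_j^2\le(H_{j-1}+w_j)^2\le2H_j^2=2\sum_{k\le j}w_k^2$. Also $H_j\le\max\{H_{j-1},|u_j|\}$, so that $\sum_kw_k^2\le\max_ju_j^2$.

Both $w_j$ and $H_j$ are $1$-Lipschitz in each of the variables $H_{j-1}$ and $|u_j|$. Hence they belong to $\F_b$, and $|\delta w_k|\le\sum_{j\le k}|\delta u_j|$. It follows that
\[
t_k\E(w_k)^{1/2}\le\sum_{j\le k}2^{j-k}\,t_j\E(u_j)^{1/2},\qquad\text{and so}\qquad \sum_kt_k^2\E(w_k)\le4\sum_jt_j^2\E(u_j).
\]
Finally, $\sum_j\nu_j(u_j^2)\le2\sum_k\sum_{j\ge k}\nu_j(w_k^2)\le2A\sum_k\|w_k\|_k^2$.
\end{proof}

\subsection{The obstacle corrector}

From now on, fix $f\in\F_b$ and $M\ge1$ with $\Lip(f)\le M$. The letter $C$ denotes absolute constants, while $\lesssim$ and $O(\cdot)$ hide factors $CM^C$. Let $b=\mathbf 1_{\X^2}\,\delta f$, so that
\begin{equation}\label{eq:lip}
\Lambda\big(b^2\,\ov{w^2}\big)\le M^2\|w\|^2,\qquad w\in\F_b .
\end{equation}
Put $a_j=b\,\mathbf 1_{\{|b|\le t_j\}}$. Let $\gamma_j$ minimize $\|\gamma\|^2+\Lambda((a_j-t_j\delta\gamma)^2)$ over the closed convex set $\{\gamma\in\F:|\gamma|\le1\}$. Define
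\[
b_j=a_j-t_j\delta\gamma_j,\qquad \ell_j(\psi)=t_j\Lambda(b_j\delta\psi)-\langle\gamma_j,\psi\rangle,\qquad \sigma_j(h)=\ell_j(h\gamma_j).
\]
Note that $|b_j|\le3t_j$. If $\psi,h\in\F_b$ and $|\psi|\le h$, then $\gamma_j+s(\pm\psi-h\gamma_j)$ is admissible for small $s>0$. Minimality gives
\begin{equation}\label{eq:VI}
|\ell_j(\psi)|\le\sigma_j(h)\qquad\text{whenever }|\psi|\le h .
\end{equation}
In particular, $\sigma_j$ is a positive functional. Set
\[
c_j=a_j-a_{j+1},\qquad d_j=b_{j+1}-b_j,\qquad g_j=\gamma_j-\tfrac12\gamma_{j+1},\qquad \kappa_j=\min\{b^4/t_j^2,\,t_j^2\}.
\]
Then $t_j\delta g_j=c_j+d_j$ and $\sum_j\kappa_j\le3b^2$. We collect the errors in
\[
K_j=d_j^2+\kappa_j+\sum_{i=j}^{j+1}\ov{\gamma_i^2}\,(a_i^2+b_i^2),\qquad
\nu_j^0(h)=\sigma_j(h)+\int(\gamma_j^2+\gamma_{j+1}^2)h\dd\mu+\Lambda(K_j\bar h).
\]
Using $c_j^2\le4\kappa_j$, $|\delta\gamma_j|^2\le4\ov{\gamma_j^2}$ and $b_j^2\le2b_{j+1}^2+2d_j^2$, we get the pointwise bound
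\begin{equation}\label{eq:K}
c_j^2+t_j^2|\delta g_j|^2+b_j^2\,\bar g_j^{\,2}+b_j^4/t_j^2\le CK_j .
\end{equation}

\begin{lemma}\label{lm:corr}
For $w\in\F_b$ and $j,k\in\mathbb Z$:
\begin{enumerate}
\item[(i)] $\Lambda(b_j^2\,\ov{w^2})\lesssim\|w\|_j^2$;
\item[(ii)] $\sum_{j\ge k}\nu_j^0(w^2)\lesssim\|w\|_k^2$;
\item[(iii)] $\Lambda\big((b_{j+1}^2-b_j^2)\,\ov{w^2}\big)\le C\nu_j^0(w^2)+\frac18t_j^2\E(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=w^2$, so that $|\delta h|\le2\bar h^{1/2}|\delta w|$.

\emph{One scale.} Write $\gamma=\gamma_j$. For $n\in\{1,3\}$ we have $\delta(\gamma^n)=\omega\,\delta\gamma$. Here $\omega=1$ if $n=1$, and $\omega=\gamma_-^2+\gamma_-\gamma_++\gamma_+^2\in[\ov{\gamma^2},3\ov{\gamma^2}]$ if $n=3$. In both cases $|\ov{\gamma^n}|\le\omega^{1/2}$. Now
\[
0\le\int h\gamma^{n+1}\dd\mu+\sigma_j(h\gamma^{n-1})=t_j\Lambda\big(b_j\delta(h\gamma^n)\big)=\Lambda\big(\omega\bar h\,b_j(a_j-b_j)\big)+t_j\Lambda\big(b_j\,\ov{\gamma^n}\,\delta h\big).
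\]
By Cauchy--Schwarz,
\[
\Lambda(\omega\bar hb_j^2)^{1/2}\le\Lambda(\omega\bar ha_j^2)^{1/2}+2t_j\E(w)^{1/2}.
\]
For $n=1$, this and \eqref{eq:lip} give (i). For $n=3$, we also use $\ov{\gamma^2}\,\bar h\le2\ov{\gamma^2h}+|\delta w|^2$ and $|a_j|\le t_j$, and obtain
\begin{equation}\label{eq:cubic}
\Lambda\big(\ov{\gamma_j^2}\,(a_j^2+b_j^2)\,\bar h\big)\lesssim\|\gamma_jw\|^2+t_j^2\E(w).
\end{equation}

\emph{Consecutive scales.} Expand $t_j\Lambda(b_j\delta(hg_j))$ by the product rule, and use $2b_jd_j=b_{j+1}^2-b_j^2-d_j^2$. This gives
\begin{equation}\label{eq:star}
\begin{split}
\tfrac12\Lambda\big(\bar h(b_{j+1}^2-b_j^2)\big)={}&\int h\gamma_jg_j\dd\mu+\ell_j(hg_j)+\tfrac12\Lambda(\bar hd_j^2)\\
&-\Lambda(\bar hb_jc_j)-t_j\Lambda(b_j\bar g_j\delta h).
\end{split}
\end{equation}
Where $c_j\ne0$ we have $t_j<2|c_j|$, so $|b_jc_j|\le6c_j^2$. Part (iii) now follows from \eqref{eq:VI}, \eqref{eq:K} and Young's inequality.

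For (ii), note that $\gamma_jg_j\ge\frac34\gamma_j^2-\frac14\gamma_{j+1}^2$, that $\ell_j(hg_j)\ge\frac12\sigma_j(h)$ by \eqref{eq:VI}, and that $\sum_jc_j^2\le b^2$. By (i), the last term of \eqref{eq:star} is $O(2^{k-j}\|w\|_k^2)$ for $j\ge k$. Sum \eqref{eq:star} over $k\le j\le k'$. The left side telescopes and is controlled by (i). Therefore
\[
\sum_{j=k}^{k'}\Big(\|\gamma_jw\|^2+\sigma_j(h)+\Lambda(\bar hd_j^2)\Big)\lesssim\|w\|_k^2 .
\]
The remaining terms of $\nu^0_j$ are summed by \eqref{eq:cubic}, \eqref{eq:lip} and $\sum_j\kappa_j\le3b^2$.
\end{proof}

\subsection{The amplitude corrector}

Let $\zeta_j$ minimize $\|\zeta\|_j^2+\Lambda(b_j^2\,\ov{(1-\zeta)^2})$ over $\{\zeta\in\F:0\le\zeta\le1\}$. The functional is convex and coercive, and it is continuous by Lemma \ref{lm:corr}(i). Truncation to $[0,1]$ does not increase it, so $\zeta_j$ is also a minimizer over $\F_b$. Thus $z_j=1-\zeta_j\in[0,1]$ satisfies
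\begin{equation}\label{eq:EL}
\langle z_j-1,\psi\rangle+t_j^2\Lambda(\delta z_j\,\delta\psi)+\Lambda\big(b_j^2\,\ov{z_j\psi}\big)=0,\qquad\psi\in\F_b .
\end{equation}
Put $y_j=z_j-z_{j+1}$ and
\[
\nu_j(h)=\nu_j^0(h)+\int y_j^2h\dd\mu+t_j^2\Lambda(|\delta z_j|^2\bar h).
\]

\begin{lemma}\label{lm:amp}
The functionals $\nu_j$ satisfy \eqref{eq:test} with $A\lesssim1$.
\end{lemma}

\begin{proof}
Let $h=w^2$ and $Z_j=t_j^2\Lambda(\bar h|\delta z_j|^2)$, and define
\[
E_j(z)=\int h(1-z)^2\dd\mu+t_j^2\Lambda(\bar h|\delta z|^2)+\Lambda\big(b_j^2\,\ov{hz^2}\big).
\]
Taking $\psi=hz_j$ in \eqref{eq:EL} gives $Z_j+\Lambda(b_j^2\,\ov{hz_j^2})\le\|w\|^2+2Z_j^{1/2}t_j\E(w)^{1/2}$. Hence $Z_j\le E_j(z_j)\le C\|w\|_j^2$.

Expand the quadratic $E_{j+1}$ around $z_{j+1}$. By \eqref{eq:EL} at scale $j+1$ with $\psi=hy_j$, the term linear in $y_j$ equals $-2t_{j+1}^2\Lambda(\bar y_j\,\delta z_{j+1}\,\delta h)$. Thus
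\[
E_{j+1}(z_j)\ge E_{j+1}(z_{j+1})+\|y_jw\|^2-\tfrac14Z_{j+1}-Ct_j^2\E(w).
\]
On the other hand, $E_{j+1}(z_j)=E_j(z_j)-\frac34Z_j+\Lambda((b_{j+1}^2-b_j^2)\,\ov{hz_j^2})$. Apply Lemma \ref{lm:corr}(iii) to $wz_j$, and use $t_j^2\E(wz_j)\le2Z_j+2t_j^2\E(w)$. We obtain
\[
\|y_jw\|^2+\tfrac12Z_j-\tfrac14Z_{j+1}\le E_j(z_j)-E_{j+1}(z_{j+1})+C\nu_j^0(h)+Ct_j^2\E(w).
\]
Sum over $k\le j\le k'$, and use $Z_{k'+1}\le E_{k'+1}(z_{k'+1})$ and Lemma \ref{lm:corr}(ii).
\end{proof}

\subsection{The bilinear estimate}

Define $\eps_j(w)^2=\nu_j(w^2)+t_j^2\E(w)$. For complex $w$, we add the squares for $\re w$ and $\im w$. Lemma \ref{lm:amp} and Theorem \ref{thm:carleson} give
\begin{equation}\label{eq:eps}
\eps_j(w)\lesssim\|w\|_j,\qquad \sum_j\big(\eps_j(u_j)^2+\eps_j(u_{j+1})^2\big)\lesssim\|(u_j)\|_*^2 .
\end{equation}
By the product rule and the identity $z_{j+1}u_{j+1}-z_ju_j=z_{j+1}(u_{j+1}-u_j)-y_ju_j$,
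\begin{equation}\label{eq:z}
\eps_j(z_jw)\lesssim\eps_j(w),\qquad\|(z_ju_j)\|_*\lesssim\|(u_j)\|_* .
\end{equation}
If $\eta$ is one of $e^{\pm if/t_j}$, $e^{\pm i\gamma_j}$, $e^{\pm i\gamma_{j+1}}$, then
\begin{equation}\label{eq:mult}
\|\eta\psi\|_j\lesssim\|\psi\|_j .
\end{equation}
Indeed, on $\X^2$ we have $t_j|\delta\eta|\le2(|b|+|b_j|+|b_{j+1}|)$, so \eqref{eq:lip} and Lemma \ref{lm:corr}(i) apply. On the other edges, $|\delta(\eta\psi)|=|\delta\psi|$.

\begin{lemma}\label{lm:bilinear}
Let $u,\psi,\chi\in\F_b$ with $|\chi|\le|u\psi|$. Then
\begin{equation}\label{eq:single}
t_j|\Lambda(b_j\delta\chi)|+t_j|\Lambda(b_jJ(u,\psi))|\lesssim\eps_j(u)\|\psi\|_j .
\end{equation}
Moreover, for finitely supported sequences in $\F_b$,
\begin{equation}\label{eq:bilinear}
\Big|\sum_jt_j\Lambda\big(b_jJ(u_j,v_j)\big)\Big|\lesssim\|(u_j)\|_*\|(v_j)\|_* .
\end{equation}
\end{lemma}

\begin{proof}
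Apply \eqref{eq:VI} with $h=\frac12(su^2+s^{-1}\psi^2)$, and optimize over $s>0$. This gives $|\ell_j(\chi)|\le\eps_j(u)\eps_j(\psi)$. Also $|\langle\gamma_j,\chi\rangle|\le\eps_j(u)\|\psi\|$. This bounds the first term in \eqref{eq:single}. The second is bounded by the last expression in \eqref{eq:J} and Lemma \ref{lm:corr}(i).

Let $\Sigma_j=\Lambda(b_jJ(u_j,v_j))$. Since $t_j=2t_{j+1}$, we have $\sum_jt_j\Sigma_j=\sum_jt_j(\Sigma_{j+1}-\Sigma_j)$. Furthermore,
\begin{align*}
\Sigma_{j+1}-\Sigma_j={}&\Lambda\big(d_jJ(u_{j+1},v_{j+1})\big)\\
&+\Lambda\big(b_jJ(u_{j+1},v_{j+1}-v_j)\big)-\Lambda\big(b_jJ(v_j,u_{j+1}-u_j)\big).
\end{align*}
By $d_j^2\le K_j$ and \eqref{eq:single},
\[
t_j|\Sigma_{j+1}-\Sigma_j|\lesssim\eps_j(u_{j+1})\eps_j(v_{j+1})+\eps_j(u_{j+1})\|v_{j+1}-v_j\|_j+\eps_j(v_j)\|u_{j+1}-u_j\|_j .
\]
Sum over $j$, using Cauchy--Schwarz and \eqref{eq:eps}.
\end{proof}

\section{Proofs from Subsection \ref{sec:comm}}\label{app:comm}

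The commutator is antisymmetric and linear in $f$, so we may take $p\ge2$ and $M=1$. In this appendix, implicit constants may depend on $p$. Let $q=p/(p-1)$ and $\beta=1-2/p\in[0,1)$.

\subsection{A change of variables}

For $W\in\R^2$, put $\rho=(1+|W|^2)^{1/2}$ and
\[
(U,V)=\Xi(W)=(\rho^{-\beta}W_1,\ \rho^{\beta}W_2).
\]
The derivative of $\Xi$ is $\operatorname{diag}(\rho^{-\beta},\rho^\beta)$ times a matrix within distance $\beta$ of the identity. We have $|U|^p,|V|^q\le\rho^2$, and one of $1,|W_1|,|W_2|$ is at least $\rho/\sqrt3$. Hence $\rho^2\asymp1+|U|^p+|V|^q$. Thus $\Xi$ is a proper local diffeomorphism of $\R^2$, and therefore a diffeomorphism. With $\tau=\max\{|U|^{p-2},|V|^{2-q}\}$ we have $\rho^{2\beta}\asymp1+\tau$, so that
\begin{equation}\label{eq:W}
|\mathrm dW|^2\lesssim(1+\tau)\,\mathrm dU^2+(1+\tau)^{-1}\mathrm dV^2,\qquad |W|^2\lesssim U^2+|U|^p+|V|^q .
\end{equation}

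\begin{lemma}\label{lm:bellman}
Let $u,v\in\F_b\cap L^1$ and $W(t)=\Xi^{-1}(P_tu,P_tv)$. Then
\[
\mathcal N:=\big\|\sup_t|W(t)|\big\|^2+\int_0^\infty\big(\|\dot W(t)\|^2+\E(W(t))\big)\,t\dd t\lesssim\|u\|^2+\|u\|_p^p+\|v\|_q^q .
\]
\end{lemma}

\begin{proof}
The first term is bounded by \eqref{eq:W} and \eqref{eq:max}. Consider the $C^1$ function of \cite{NT},
\[
|U|^p+|V|^q+c\begin{cases}U^2|V|^{2-q},&|U|^p\le|V|^q,\\ \frac2p|U|^p+(\frac2q-1)|V|^q,&|U|^p\ge|V|^q.\end{cases}
\]
In the first region, the diagonal entries of its Hessian are at least $2c\tau$ and $(q-1)(q-c)/\tau$, and the off-diagonal entry is at most $2c$ in modulus. In the second region, the Hessian is diagonal with entries at least $\tau$ and $(q-1)/\tau$. For small $c=c(p)>0$, the Hessian is therefore $\gtrsim\tau\,\mathrm dU^2+\tau^{-1}\mathrm dV^2$.

Convolve with an even nonnegative bump at unit scale, and subtract the value at $0$. We obtain a smooth even convex function $\mathbf B$ with $0\le\mathbf B\lesssim|W|^2$. By \eqref{eq:W}, $\operatorname{Hess}\mathbf B\gtrsim|\mathrm dW|^2$.

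Let $Z=(P_tu,P_tv)$. It is uniformly bounded, it is smooth in $t>0$ with values in $L^2$, and $\ddot Z=LZ$. Integrating the Hessian along the segment $[Z_-,Z_+]$ gives $\delta(\nabla\mathbf B(Z))\cdot\delta Z\gtrsim|\delta W|^2$. Hence $\mathcal B(t)=\int\mathbf B(Z)\dd\mu$ satisfies
\[
\mathcal B''=\int\operatorname{Hess}\mathbf B(Z)[\dot Z,\dot Z]\dd\mu+\E(\nabla\mathbf B(Z),Z)\gtrsim\|\dot W\|^2+\E(W).
\]
Since $\mathcal B$ is nonnegative, bounded and convex, $\int_0^\infty t\mathcal B''\dd t\le\sup\mathcal B\lesssim\|\sup_t|W(t)|\|^2$.
\end{proof}

Let $F_1=\rho^{-i\beta}W_1$ and $F_2=\rho^{i\beta}W_2$. These are Lipschitz functions of $W$ that vanish at $0$. We claim that, on every edge,
\begin{equation}\label{eq:twopoint}
\big|J(U,V)-(\re+\im)J(F_1,F_2)\big|\le C|\delta W|^2 .
\end{equation}
Indeed, put $\lambda=\beta\log(\rho_+/\rho_-)$, $x=W_{1,-}W_{2,+}$ and $x'=W_{1,+}W_{2,-}$. Then $J(U,V)=e^\lambda x-e^{-\lambda}x'$ and $J(F_1,F_2)=e^{i\lambda}x-e^{-i\lambda}x'$. The claim follows from $|x|,|x'|\le\rho_-\rho_+$ together with
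\[
|e^{\lambda}-\cos\lambda-\sin\lambda|\le C(\cosh\lambda-1),\qquad \rho_-\rho_+(\cosh\lambda-1)\le\tfrac12|\delta\rho|^2 .
\]
In particular, $|J(U,V)|\le C\,\ov{|W|^2}$.

\subsection{Proof of Theorem \ref{thm:comm}}

\begin{proof}
Keep the notation of Lemma \ref{lm:bellman}, with $U=P_tu$, $V=P_tv$ and $J_t=J(U,V)$. By averaging, choose $t_0\in[1,2]$ such that
\begin{equation}\label{eq:offset}
\sum_jt_j^2\big(\|\dot W(t_j)\|^2+\E(W(t_j))\big)\le2\mathcal N .
\end{equation}
For $g\in\F_b$, let $\chi_g(t)=\int g\,(U\dot V-V\dot U)\dd\mu$. By \eqref{eq:commform}, $\chi_g'(t)=\Lambda(\delta g\,J_t)$. Also $\chi_f(\infty)=0$ and $\chi_f(0)=-\langle[L^{1/2},f]u,v\rangle$. It therefore suffices to bound
\[
\sum_{j\in\mathbb I}\int_{t_{j+1}}^{t_j}\Lambda(bJ_t)\dd t=\int_{1/2}^1\sum_{j\in\mathbb I}t_j\Lambda(bJ_{st_j})\dd s
\]
uniformly over finite intervals $\mathbb I$. In the $j$th term, write $b=b_j+t_j\delta\gamma_j+(b-a_j)$.

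\emph{The term $b_j$.} By \eqref{eq:twopoint}, $|b_j|\le3t_j$ and \eqref{eq:bilinear}, its contribution is
\[
\lesssim\int_{1/2}^1\big\|(W(st_j))_{j\in\mathbb I}\big\|_*^2\dd s\lesssim\mathcal N .
\]
Here we used $\|W(t)-W(t/2)\|^2\le\int_{t/2}^t\|\dot W(r)\|^2\,r\dd r$.

\emph{The term $t_j\delta\gamma_j$.} Its contribution is $\sum_jt_j(\chi_{\gamma_j}(t_j)-\chi_{\gamma_j}(t_{j+1}))$. Since $|U\dot V-V\dot U|\le C|W||\dot W|$, this is at most
\[
C\sum_{j\in\mathbb I}\sum_{i=j}^{j+1}\|\gamma_jW(t_i)\|\,\|t_i\dot W(t_i)\|\lesssim\mathcal N
\]
in modulus, by Theorem \ref{thm:carleson}, Lemma \ref{lm:corr}(ii) and \eqref{eq:offset}.

\emph{The term $b-a_j$.} We have $\sum_jt_j|b-a_j|\le2b^2$. Also $|J_{st_j}|\le C\,\ov{w^2}$, where $w=\max_{j\in\mathbb I}|W(st_j)|\in\F_b$. By \eqref{eq:lip}, the contribution is $O(\mathcal N)$.

We have shown that $|\langle[L^{1/2},f]u,v\rangle|\lesssim\|u\|^2+\|u\|_p^p+\|v\|_q^q$. If $p>2$, replace $(u,v)$ by $(n^{1/p}u,n^{1/q}v)$, divide by $n$, and let $n\to\infty$. This removes the term $\|u\|^2$ and proves the first assertion.

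For the second, Duhamel's formula gives $\|[P_t,f]\|_{L^p\to L^p}\le\min\{x,tx'\}$, where $x=2\|f\|_\infty$ and $x'=C_p\Lip(f)$. Let $\theta=2\alpha<1$, and let $\Gamma$ denote Euler's function here. The formula $L^\alpha=\frac\theta{\Gamma(1-\theta)}\int_0^\infty(1-P_t)t^{-1-\theta}\dd t$ gives the bound $x^{1-\theta}(x')^\theta/\Gamma(2-\theta)$, and $\Gamma(2-\theta)\ge\frac12$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:dpp}}

\begin{proof}
We follow \cite[Theorem 2.2(i)]{TGG}, assuming $\Lip(f)<\infty$. Multiplication by $f$ is bounded on $\F$ by \eqref{eq:lip}, hence on $\mathcal D(L^{1/4})$ by interpolation, and it commutes with the potential. Therefore
\[
(\lambda_j-\lambda_k)\langle f\phi_k,\phi_j\rangle=\langle[L^{1/2},f]\phi_k,\phi_j\rangle .
\]
The variance equals $\sum_{k\le n}\sum_{j>n}\langle f\phi_k,\phi_j\rangle^2$. The inner sum is at most $\|f\|_\infty^2$, and also at most $C\Lip(f)^2(\lambda_n-\lambda_k)^{-2}$. Group the indices $k$ by the integer part of $\lambda_n-\lambda_k$.
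\end{proof}

\section{Proofs from Subsection \ref{sec:cauchy}}\label{app:cauchy}

We first treat one function $f$, with the conventions of Appendix \ref{app:carl}. Let $S_t=e^{if/t}R_te^{-if/t}$, and put $\Theta_tu=\im S_tu$ for real $u$. Thus $\Theta_t$ is antisymmetric, with kernel $\sin((f(x)-f(y))/t)\,r_t(x,\mathrm dy)$. We write $\Theta_j=\Theta_{t_j}$, and we denote by $\langle\cdot,\cdot\rangle_j$ the Hermitian inner product with norm $\|\cdot\|_j$.

\subsection{The $L^2$ estimate}

\begin{lemma}\label{lm:approx}
For $u,v\in\F_b$,
\begin{align}
\langle\Theta_ju,v\rangle&=t_j\Lambda\big(b_jJ(z_ju,z_jv)\big)+O\big(\eps_j(u)\eps_j(v)\big),\label{eq:A1}\\
\|\Theta_ju-z_ju\sin\gamma_j\|_j&\lesssim\eps_j(u).\label{eq:A2}
\end{align}
\end{lemma}

\begin{proof}
Drop the index from $t,\gamma,z,\eps$. Let $\phi=f/t-\gamma$ and $U=zu$. For complex $\psi\in\F_b$, define
\[
\mathcal A(\psi)=\int U\psi\dd\mu+t^2\Lambda\big(\delta(e^{-i\phi}U)\,\delta(e^{i\phi}\psi)\big).
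\]
With $\vartheta=b/t-\delta\gamma$, direct expansion gives
\[
\delta(e^{-i\phi}U)\,\delta(e^{i\phi}\psi)=\delta U\delta\psi+(1-\cos\vartheta)\big(2\,\ov{U\psi}-\delta U\delta\psi\big)-i\sin\vartheta\,J(U,\psi).
\]
Indeed, $\vartheta=\delta\phi$ on $\X^2$, and the last two terms vanish on the other edges. Where $|b|\le t$, we have $\vartheta=b_j/t\in[-3,3]$. Elsewhere $\kappa_j=t^2$. By \eqref{eq:K},
\[
|2t^2(1-\cos\vartheta)-b_j^2|+|t\sin\vartheta-b_j|^2\le CK_j .
\]
Since $t^2\Lambda(|\delta U||\delta\psi|)\le\eps(U)\eps(\psi)$, it follows from \eqref{eq:z} that
\[
\mathcal A(\psi)=\int U\psi\dd\mu+\Lambda\big(b_j^2\,\ov{U\psi}\big)-it\Lambda(b_jJ(U,\psi))+O(\eps(u)\eps(\psi)).
\]
Now apply \eqref{eq:EL} to $u\psi$. The product rule and the definition of $\nu_j$ give $t^2|\Lambda(\delta z\,\delta(u\psi))|\le2\eps(u)\eps(\psi)$. Hence
\begin{equation}\label{eq:form}
\mathcal A(\psi)=\int u\psi\dd\mu-it\Lambda(b_jJ(U,\psi))+O(\eps(u)\eps(\psi)).
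\end{equation}

Put $X=R_t(e^{-if/t}u)$, $X_0=e^{-i\phi}U$ and $\psi=e^{i\phi}(X-X_0)$. By \eqref{eq:form} and \eqref{eq:single},
\[
\|X-X_0\|_j^2=\int e^{-i\gamma}u\,\psi^*\dd\mu-\mathcal A(\psi^*)\lesssim\eps(u)\|\psi\|_j .
\]
By \eqref{eq:mult}, $\|X-X_0\|_j\lesssim\eps(u)$. Since $S_tu=e^{if/t}X$ and $e^{if/t}X_0=e^{i\gamma}zu$, another use of \eqref{eq:mult} proves \eqref{eq:A2}.

Define $Y$ and $Y_0$ in the same way from $v$. Then
\[
\langle S_tu,v\rangle=\langle X,Y\rangle_j=\langle X,Y_0\rangle_j+\langle X_0,Y\rangle_j-\mathcal A(zv)+\langle X-X_0,Y-Y_0\rangle_j .
\]
The first two terms on the right add up to the real number $2\int zuv\cos\gamma\dd\mu$. Taking imaginary parts and using \eqref{eq:form} gives \eqref{eq:A1}.
\end{proof}

\begin{lemma}\label{lm:trunc}
For every finite interval $\mathbb I\subset\mathbb Z$ and every $u\in L^2$,
\[
\Big\|\max_k\Big|\sum_{j\in\mathbb I,\,j\le k}\Theta_ju\Big|\Big\|\lesssim\|u\| .
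\]
\end{lemma}

\begin{proof}
All sequences in this proof are indexed by $\mathbb I$. Let $B_j=(1+t_j^2L)^{1/4}$. We first prove three estimates:
\begin{gather}
\Big|\sum_j\langle\Theta_ju_j,v_j\rangle\Big|\lesssim\|(u_j)\|_*\|(v_j)\|_*,\label{eq:T1}\\
\sum_j\|B_j\Theta_ju_j\|^2\lesssim\|(u_j)\|_*^2,\label{eq:T2}\\
|\langle\Theta_ju,v\rangle|\lesssim\|B_j^{-1}u\|\,\|B_j^{-1}v\|.\label{eq:T3}
\end{gather}
The first follows from \eqref{eq:A1}, \eqref{eq:bilinear}, \eqref{eq:z} and \eqref{eq:eps}. By \eqref{eq:mult} and duality, $S_{t_j}$ maps the dual of $(\F,\|\cdot\|_j)$ into $(\F,\|\cdot\|_j)$ with norm $O(1)$. This gives \eqref{eq:T3}.

For \eqref{eq:T2}, let $U_j=z_ju_j$, $x_j=U_j\sin\gamma_j$ and $\eta_j=\sin\gamma_j-\frac12\sin\gamma_{j+1}$. Since $|\delta(\sin\gamma_i-\gamma_i)|\le\ov{\gamma_i^2}\,|\delta\gamma_i|$, \eqref{eq:K} gives $t_j^2|\delta\eta_j|^2\le CK_j$. Hence $\|\eta_jU_j\|_j\lesssim\eps_j(U_j)$. Now
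\[
x_j=\tfrac12x_{j+1}+\eta_jU_j+\tfrac12(U_j-U_{j+1})\sin\gamma_{j+1}.
\]
We have $B_j\le\sqrt2B_{j+1}$ and $\|B_jw\|\le\|w\|_j$. Together with \eqref{eq:mult}, this gives
\[
\|B_jx_j\|\le2^{-1/2}\|B_{j+1}x_{j+1}\|+O\big(\eps_j(U_j)+\|U_j-U_{j+1}\|_j\big).
\]
Take $\ell^2$ norms and absorb the first term on the right. Then \eqref{eq:T2} follows from \eqref{eq:A2}.

For a sequence in $L^2$, define
\[
\|(u_j)\|_{**}=\inf_{(u_j')\subset\F_b}\Big\{\|(u_j')\|_*+\Big(\sum_j\|B_j^{-1}(u_j-u_j')\|^2\Big)^{1/2}\Big\}.
\]
By \eqref{eq:T1}--\eqref{eq:T3} and antisymmetry, $|\sum_j\langle\Theta_ju_j,v_j\rangle|\lesssim\|(u_j)\|_{**}\|(v_j)\|_{**}$. We may assume that $u$ is bounded. The constant sequence $u$ then has norm $\|\cdot\|_{**}$ at most $C\|u\|$: take $u_j'=R_ju$, and use \eqref{eq:Rstar} and the spectral theorem.

By duality, it remains to show that $v_j=\sum_{k\ge j}\varphi_k$ satisfies $\|(v_j)\|_{**}\le C$ whenever the $\varphi_k$ are bounded, have disjoint supports, and satisfy $\sum_k\|\varphi_k\|^2\le1$. Write
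\[
v_j=\sum_kR_k\varphi_k-\sum_{k<j}R_k\varphi_k+\sum_{k\ge j}(1-R_k)\varphi_k .
\]
The dual of \eqref{eq:max} gives $\|\sum_kR_k|\varphi_k|\|\le C$. This controls the first term, which is a constant sequence, and the maximum of the second. The second term has increments $R_j\varphi_j$, and $t_j\E(R_k\varphi_k)^{1/2}\le2^{k-j}\|\varphi_k\|$. Its norm $\|\cdot\|_*$ is therefore bounded. For the third term, use $\|B_j^{-1}(1-R_k)\varphi_k\|\le2^{(j-k)/2}\|\varphi_k\|$.
\end{proof}

\subsection{A maximal function with vertical shifts}

Let $N_tv(x)=t^{-2}\int|f(x)-f(y)|^2v(y)\,r_t(x,\mathrm dy)$.

\begin{lemma}\label{lm:second}
For $0\le v\in L^2\cap L^\infty$, we have $\|\sup_tN_tv\|\lesssim\|v\|$.
\end{lemma}

\begin{proof}
The kernel $t^2r_t$ increases with $t$, so it suffices to consider the scales $t=t_j$. For $V,V'\in\F_b$, let $\Pi=V_-V'_++V_+V'_-$, which vanishes off $\X^2$. By \eqref{eq:lip}, the formula $\langle GV,V'\rangle=\Lambda(b^2\Pi)$ defines a positivity preserving operator $G$ on $L^2$ of norm at most $2M^2$.

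Fix $j$, and let $0\le v'\in L^2\cap L^\infty$, $V=R_jv$, $V'=R_jv'$ and $g=f-t\gamma_j$. Expanding the commutators and using $\langle R_jv,\psi\rangle_j=\langle v,\psi\rangle$, we get
\begin{equation}\label{eq:double}
\begin{split}
\langle[g,[g,R_j]]v,v'\rangle+2\langle[g,R_j]v,[g,R_j]v'\rangle_j&=2\langle gV,gV'\rangle_j-\langle g^2V,V'\rangle_j-\langle V,g^2V'\rangle_j\\
&=t^2\Lambda(|\delta g|^2\Pi).
\end{split}
\end{equation}
By \eqref{eq:commform}, $\langle[g,R_j]v,\psi\rangle_j=t^2\Lambda((b_j+b-a_j)J(V,\psi))$. The part with $b_j$ is bounded by \eqref{eq:single}. For the other part, $t|b-a_j|\le\kappa_j^{1/2}|b|$ gives
\[
t\Lambda(|b-a_j||J(V,\psi)|)\le2\Lambda\big(\kappa_j\ov{V^2}\big)^{1/2}M\|\psi\| .
\]
Thus $\|[g,R_j]v\|_j\lesssim t\eps_j(V)$. Likewise $\|[g,R_j]v'\|_j\lesssim t\eps_j(V')\lesssim t\|v'\|$.

On $\X^2$ we have $|\delta g|^2\le9b^2+b_j^2\le10b^2-2tb_j\delta\gamma_j$. Moreover,
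\[
\tfrac12\,\delta\gamma_j\,\Pi=\delta(\gamma_jVV')-\ov{\gamma_jV}\,\delta V'-\ov{\gamma_jV'}\,\delta V .
\]
By \eqref{eq:single} and $b_j^2\,\ov{\gamma_j^2}\le K_j$, this gives $t|\Lambda(b_j\delta\gamma_j\Pi)|\lesssim\eps_j(V)\|v'\|$.

Finally, $[g,[g,R_j]]$ has kernel $|g(x)-g(y)|^2r_t(x,\mathrm dy)$, and $|f(x)-f(y)|^2\le2|g(x)-g(y)|^2+8t^2$. Since $\Pi\ge0$, \eqref{eq:double} yields
\[
\langle N_tv,v'\rangle\le\langle8V+20R_jGV,v'\rangle+O(\eps_j(V)\|v'\|).
\]
As $v'\ge0$ is arbitrary, $N_{t_j}v\le8\tilde v+20R_jG\tilde v+e_j$, where $\tilde v=\sup_tR_tv$ and $\|e_j\|\lesssim\eps_j(R_jv)$. Conclude by \eqref{eq:max}, \eqref{eq:eps} and \eqref{eq:Rstar}.
\end{proof}

Fix a compact interval $I=[s_0,s_1]\subset(0,\infty)$. Let $Q=R_{s_0}$ and $\theta_t=s_0^2/t^2$. For $t\ge s_0$, the resolvent identity reads
\begin{equation}\label{eq:res}
R_t=\theta_tQ+(1-\theta_t)R_tQ=\sum_{n\ge0}\theta_t(1-\theta_t)^nQ^{n+1}.
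\end{equation}
We fix a kernel for $Q$ and use this series as the version of $r_t$. For bounded $v$, the function $t\mapsto S_tv(x)$ is then smooth on $I$ for every $x$. Define
\[
\mathcal Mv(x)=\sup_{s\in I,\ D\in\R}\Big|\int_s^{s_1}\im\big(e^{iD/t}S_tv(x)\big)\frac{\mathrm dt}t\Big| .
\]

\begin{lemma}\label{lm:grand}
For $v\in L^2\cap L^\infty$, we have $\|\mathcal Mv\|\lesssim\|v\|$.
\end{lemma}

\begin{proof}
The supremum with $D=0$ is bounded by averaging Lemma \ref{lm:trunc} over $t_0\in[1,2]$ with respect to $\mathrm dt_0/t_0$. For general $D$, split the integral at $t=|D|$. On $t\ge|D|$, replacing $e^{iD/t}$ by $1$ costs at most $\sup_tR_t|v|$.

On $t<|D|$, write $t^{-1}e^{iD/t}=(it/D)\,\partial_te^{iD/t}$ and integrate by parts. The result is at most $3\sup_t|S_tv|+\sup_t|t\partial_tS_tv|$. Since $t\partial_tR_t=2(R_t^2-R_t)$,
\[
|t\partial_tS_tv|\le(N_t+3R_t+2R_t^2)|v| .
\]
Apply Lemma \ref{lm:second} and \eqref{eq:max}.
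\end{proof}

\subsection{Proof of Theorem \ref{thm:cauchy}}

\begin{proof}
Write $\mathcal C^f=\int_I\Theta_t\dd t/t$, so that $T_I=\int\mathcal C^{\xi\cdot\mathbf f}\,\mathfrak m(\mathrm d\xi)$. The preceding lemmas apply to $f=\xi\cdot\mathbf f$ with $M=1+|\xi|$. An integral over a subinterval of $I$ is the difference of two of the integrals in the definition of $\mathcal M$. Part (iii) follows from Lemma \ref{lm:grand} by Minkowski's inequality, density and monotone convergence as $I\uparrow(0,\infty)$.

We now prove (i). It suffices to treat $0\le u\in L^1\cap L^\infty$. Fix $\lambda>0$.

\emph{The filling scheme.} Set $u_0=u$ and, for $n\ge0$,
\[
\varphi_n=\min\{u_n,\ \lambda-\varphi_0-\dots-\varphi_{n-1}\},\qquad u_{n+1}=Q(u_n-\varphi_n).
\]
Let $\varphi=\sum_n\varphi_n$ and $\Omega=\{\varphi=\lambda\}$. Then $0\le\varphi\le\lambda$. Since $Q$ contracts $L^1$, we have $\|\varphi_n\|_1\le\|u_n\|_1-\|u_{n+1}\|_1$. Therefore
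\begin{equation}\label{eq:fill}
\mu(\Omega)\le\|u\|_1/\lambda,\qquad\|\varphi\|^2\le\lambda\|u\|_1,\qquad u_n=\varphi_n\ \text{ outside }\Omega .
\end{equation}
Write $\varphi_n=\chi_nu_n$ with $0\le\chi_n\le1$. None of these objects depends on $f$.

\emph{Adding phases.} For $t\in I$, let $Q_t=e^{if/t}Qe^{-if/t}$, $u_0^t=u$ and $u_{n+1}^t=Q_t((1-\chi_n)u_n^t)$. By induction,
\begin{equation}\label{eq:phase}
u_n^t(x)=\int_\R e^{iD/t}\,\omega_n(x,\mathrm dD),
\end{equation}
where $\omega_n(x,\cdot)$ is a positive measure of mass $u_n(x)$ that does not depend on $t$. By \eqref{eq:res},
\[
S_tu_n^t=S_t(\chi_nu_n^t)+\theta_tu_{n+1}^t+(1-\theta_t)S_tu_{n+1}^t .
\]
Iterating gives $\mathcal C^fu=h+e$, where
\[
h=\sum_{n\ge0}\int_I(1-\theta_t)^n\im S_t(\chi_nu_n^t)\,\frac{\mathrm dt}t,\qquad
e=\sum_{n\ge0}\int_I(1-\theta_t)^n\,\theta_t\im u_{n+1}^t\,\frac{\mathrm dt}t .
\]
Both series converge in $L^1$ and in $L^\infty$, because $\theta_t$ is bounded below on $I$.

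\emph{The two parts.} Outside $\Omega$ we have $|u_{n+1}^t|\le\varphi_{n+1}$, and so $|e|\le\varphi\int_I\theta_t\dd t/t\le\lambda/2$.

To bound $h$, let $v\in L^2\cap L^\infty$ be real. The transpose of $S_t$ sends $v$ to $(S_tv)^*$. By \eqref{eq:phase},
\[
\langle h,v\rangle=-\sum_n\int_\X\chi_n(x)\int_\R\Big[\int_I(1-\theta_t)^n\im\big(e^{-iD/t}S_tv(x)\big)\frac{\mathrm dt}t\Big]\,\omega_n(x,\mathrm dD)\,\mu(\mathrm dx).
\]
The weight $(1-\theta_t)^n$ is continuous and nondecreasing in $t$, with values in $[0,1]$. It is therefore a mixture, of total mass at most one, of indicators of intervals $[s,s_1]$. Hence the bracket is at most $\mathcal Mv(x)$ in modulus, and $|\langle h,v\rangle|\le\int\varphi\,\mathcal Mv\dd\mu$. By Lemma \ref{lm:grand} and \eqref{eq:fill}, $\|h\|\lesssim(\lambda\|u\|_1)^{1/2}$.

\emph{Conclusion.} Take $f=\xi\cdot\mathbf f$ and integrate against $\mathfrak m$. The set $\Omega$ is the same for all $\xi$. With $A$ of the stated form, we obtain $T_Iu=h'+e'$, where $\|h'\|\le A(\lambda\|u\|_1)^{1/2}$ and $|e'|\le A\lambda/2$ outside $\Omega$. By Chebyshev's inequality,
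\[
\mu\{|T_Iu|>A\lambda\}\le\mu(\Omega)+\frac{4\|h'\|^2}{A^2\lambda^2}\le\frac{5\|u\|_1}{\lambda}.
\]
This proves (i), after enlarging $C$.

Part (ii) for $1<p\le3/2$ follows from (i), (iii) and the Marcinkiewicz theorem. Since $T_I$ is antisymmetric, duality gives $p\ge3$. The Riesz--Thorin theorem covers the remaining exponents.
\end{proof}

\end{document}
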